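# When Is Cancellation Enough? The Interactions That a Determinant Ratio Can Express

Claude

*Autonomous unpublished manuscript*

**Abstract.** A determinant-ratio point process (DRPP) combines a repulsion kernel with an attraction kernel, and it produces non-transitive attraction by cancelling one against the other. We ask which patterns can be obtained in this way. We show that a table of pairwise interactions is realizable exactly when it is a ratio of two Euclidean distance matrices, which is a semidefinite condition. A graph of attractions is realizable at every strength if and only if it has no induced four-vertex path, and that path fails exactly at strength $17+12\sqrt2$. Every graph on $N$ items is realizable below strength $\big((\sqrt N+1)/(\sqrt N-1)\big)^2$, and conference graphs are the only ones that fail at this value. In general, the attainable strength is determined by the max-norm of the pattern up to a factor $O(\log N)$, and this factor is necessary. Finally, for a typical graph, the pairwise log-linear model on subsets of fixed size stays at constant total variation distance from every DRPP.

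## 1 Introduction

Determinantal point processes (DPPs) describe random subsets whose items repel each other (Kulesza and Taskar, 2012). Ishibashi et al. (2026) added attraction by dividing by a second determinant. In the resulting DRPP, both effects come from ordinary similarity kernels.

This structure restricts the attraction. Ishibashi et al. proved that if $j$ strongly attracts both $i$ and $k$ through positive similarities, then $i$ and $k$ can remain neutral only if the repulsion kernel compensates. Their bound says how much cancellation is necessary. It does not say whether any amount is sufficient, and it rules out no pattern once both kernels are free.

In this work, we determine when cancellation is sufficient. The starting point is a convexity that the kernels conceal: the numerator and denominator of a pairwise interaction are squared Euclidean distances, and every ratio of such distances occurs. Realizability is therefore a semidefinite feasibility problem (Theorem 1).

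We use this description to locate the limits of the model. The true obstruction to strong attraction involves four items, and graphs that avoid it can be approximated together with their entire pairwise log-linear law (Theorem 2). We then find the strength below which every pattern is realizable, with all extremal cases (Theorem 3), and estimate the attainable strength of an arbitrary pattern (Theorem 4). The negative results hold for kernels of any rank and any conditioning.

## 2 Related work

The closest result is Theorem 3 of Ishibashi et al. (2026), described above. The same theorem shows that nonsymmetric DPPs (NDPPs; Gartrell et al., 2019) realize every attraction graph at every strength. For a symmetric DPP, the pairwise interactions fix the absolute values of the correlations, so realizability is a search over signs. Such signing problems are NP-hard in general (Carlson et al., 2020). Boege and Bouthat (2026) prove sharp inequalities among the principal minors of one matrix, whereas our constraints couple two matrices.

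We rely on the theory of Euclidean distance matrices (Schoenberg, 1935, 1937). Two-distance representations of graphs (Einhorn and Schoenberg, 1966) are the special case of our problem in which one of the two configurations is a regular simplex. The proof of Theorem 3 adapts the argument behind the bound of Welch (1974).

The max-norm is a standard complexity measure for matrices (Srebro and Shraibman, 2005). Our upper bound on it comes from harmonic analysis, and the technique is not new. We use the martingale representation of second-order Riesz transforms (Bañuelos and Méndez-Hernández, 2003; Geiss et al., 2010) with an inequality of Randrianantoanina (2002). González-Pérez et al. (2024) treat a larger class of multipliers, and their estimate would give $(\log N)^{5/2}$ in place of $\log N$.

## 3 Realizable Interactions

### 3.1 Definition and Critical Strength

Let $\Omega=\{1,\dots,N\}$ with $N\ge2$, and let $K,S$ be positive definite with correlation matrices $R_K,R_S$. The DRPP is the law $P(A)\propto\det K[A]/\det S[A]$. By Lemma 1 of Ishibashi et al. (2026), its pairwise interactions are

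$$\Gamma_{ij}=\frac{P(\{i,j\})P(\emptyset)}{P(\{i\})P(\{j\})}=\frac{1-(R_K)_{ij}^2}{1-(R_S)_{ij}^2}.\tag{1}$$

**Definition 1.** A *table* is a symmetric array $(\Gamma_{ij})_{i\ne j}$ of positive numbers. It is *realizable* if (1) holds for some $K,S\succ0$. For a graph $G$ on $\Omega$, let $\Gamma^{G,\gamma}$ equal $\gamma$ on edges and $1$ on non-edges. The *critical strength* of $G$ is

$$\gamma^*(G)=\sup\{\gamma\ge1:\Gamma^{G,\gamma}\text{ is realizable}\}.$$

We write $J=\mathbf 1\mathbf 1^\top$ and use $\circ$ for entrywise products and powers. The *Seidel matrix* $\Sigma_G$ is $+1$ on edges, $-1$ on non-edges and $0$ on the diagonal.

### 3.2 DRPP as a Ratio of Euclidean Distances

Let $\mathcal D$ be the set of symmetric matrices $D$ with zero diagonal such that $x^\top Dx<0$ for all nonzero $x\perp\mathbf 1$. These are the squared distance matrices of affinely independent points, and the closure of $\mathcal D$ consists of all squared Euclidean distance matrices (Schoenberg, 1935). Note that

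$$W\succ0\text{ with unit diagonal}\ \Longrightarrow\ J-W\in\mathcal D.\tag{2}$$

Let $\mathcal L$ be the cone of positive semidefinite matrices with zero row sums. Its members are Laplacians whose edge weights may have either sign.

**Theorem 1.** *For a table $\Gamma$, the following are equivalent.*

*(i) $\Gamma$ is realizable.*

*(ii) There is $D\in\mathcal D$, called a witness, with $\Gamma\circ D\in\mathcal D$.*

*(iii) There are no $X,Y\in\mathcal L$, not both zero, with $X_{ij}=-\Gamma_{ij}Y_{ij}$ for all $i\ne j$.*

*Proof.* Assume (i). By the Schur product theorem and (2), both $D=J-R_S\circ R_S$ and $\Gamma\circ D=J-R_K\circ R_K$ lie in $\mathcal D$.

Conversely, for $D\in\mathcal D$ and small $t>0$, let $R$ have entries $\sqrt{1-tD_{ij}}$. Then $R=J-\frac t2D+O(t^2)$. Take an orthonormal basis beginning with $\mathbf 1/\sqrt N$. The first diagonal entry of $R$ is $N+O(t)$, and its Schur complement is $-\frac t2D|_{\mathbf 1^\perp}+O(t^2)$. Hence $R\succ0$. Applying this to $D$ and $\Gamma\circ D$ with the same $t$ gives $R_S$ and $R_K$ satisfying (1).

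Finally, $D\mapsto-D|_{\mathbf 1^\perp}$ identifies symmetric zero-diagonal matrices with quadratic forms on $\mathbf 1^\perp$, and $\mathcal D$ with the positive definite ones. By separation, the subspace $\{(D,\Gamma\circ D)\}$ misses the open cone $\mathcal D\times\mathcal D$ exactly when some nonzero $(X,Y)\in\mathcal L^2$ satisfies $\langle X,D\rangle+\langle Y,\Gamma\circ D\rangle=0$ for all zero-diagonal $D$. This is the relation in (iii). ∎

Realizability is thus preserved by restriction to a subset of items and by multiplying the table by a constant. In particular, interactions $\gamma_+$ on edges and $\gamma_-<\gamma_+$ on non-edges behave like strength $\gamma_+/\gamma_-$. Since $\mathcal D$ is open and convex, $\Gamma^{G,\gamma}$ with $\gamma\ge1$ is realizable exactly when $\gamma<\gamma^*(G)$.

**Corollary 1.** *(i) For $\gamma>1$, we have $\gamma\ge\gamma^*(G)$ if and only if*

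$$L\preceq L'\preceq\gamma L$$

*for some nonzero $L,L'\in\mathcal L$ whose off-diagonal entries are supported on edges and on non-edges, respectively.*

*(ii) If $G$ and its complement are connected and the Laplacian $L_G$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_N$, then*

$$\gamma^*(G)\le\frac{\lambda_N(N-\lambda_2)}{\lambda_2(N-\lambda_N)}.\tag{3}$$

*Equality holds if the automorphism group is transitive on edges and on non-edges.*

*Proof.* In Theorem 1(iii), write $Y=L'-L$, where $L,L'$ have zero row sums and the stated supports. Then $X=\gamma L-L'$ and $X+Y=(\gamma-1)L$, which gives (i).

On $\mathbf 1^\perp$ we have $L_{\bar G}=NI-L_G$. The right side of (3) is therefore the least $\gamma$ for which positive multiples of $L_G$ and $L_{\bar G}$ satisfy (i). In the transitive case, averaging any pair $(L,L')$ over automorphisms produces such multiples. ∎

So a pattern fails precisely when a graph and its complement, suitably weighted, approximate each other spectrally. The next lemma shows that allowing approximate realization does not move the threshold.

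**Lemma 1.** *If a table $\Gamma$ is a limit of realizable tables, then $\Gamma^{\circ\alpha}$ is realizable for every $\alpha\in(0,1)$. In particular, $\Gamma^{G,\gamma}$ is not such a limit when $\gamma>\gamma^*(G)$.*

*Proof.* See Appendix A.1. ∎

### 3.3 DRPP with Fixed Cardinality

A $k$-DRPP is a DRPP conditioned on $|A|=k$. Its probabilities do not determine (1), but they do determine other realizable tables.

**Lemma 2.** *Let $P$ be a $k$-DRPP with $k\ge2$, let $|B|=k-2$, and let $o\notin B$. The following table on $\Omega\setminus(B\cup\{o\})$ is realizable:*

$$\Lambda_{ij}=\frac{P(B\cup\{i,j\})}{P(B\cup\{o,i\})\,P(B\cup\{o,j\})}.\tag{4}$$

*Proof.* Taking Schur complements of $K[B]$ and $S[B]$ reduces to $B=\emptyset$. Then $P(\{i,j\})=w_iw_jD'_{ij}/D_{ij}$ for some $w_i>0$ and $D,D'\in\mathcal D$. Hence $\Lambda$ is proportional to $\hat D'/\hat D$, where $\hat D_{ij}=D_{ij}/(D_{oi}D_{oj})$ and $\hat D'$ is defined likewise.

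If $D$ comes from points $x_i$ with $x_o=0$, then $\hat D$ is the squared distance matrix of the inverted points $x_i/\|x_i\|^2$. These are linearly independent, so $\hat D$, and likewise $\hat D'$, satisfies the condition defining $\mathcal D$. Theorem 1 applies. ∎

## 4 Limits of Cancellation

**Strong attraction.** A *cograph* is a graph with no induced path $P_4$ on four vertices. Equivalently, it is built from single vertices by disjoint unions and complete joins (Corneil et al., 1981). Let $e(A)$ denote the number of edges inside $A$.

**Theorem 2.** *(i) In every DRPP, any four distinct items satisfy*

$$\min\{\Gamma_{12},\Gamma_{23},\Gamma_{34}\}<(17+12\sqrt2)\,\max\{\Gamma_{13},\Gamma_{14},\Gamma_{24}\}.\tag{5}$$

*The constant is optimal: $\gamma^*(P_4)=17+12\sqrt2\approx33.97$.*

*(ii) The following are equivalent.*

- *(a) $G$ is a cograph.*
- *(b) For all $\gamma>1$ and $q_i>0$, the law $P(A)\propto\gamma^{e(A)}\prod_{i\in A}q_i^2$ is a limit of DRPPs.*
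- *(c) $\gamma^*(G)=\infty$.*
- *(d) $\gamma^*(G)>17+12\sqrt2$.*

*Proof.* See Appendix A.2. ∎

Inequality (5) is the form of transitivity that survives cancellation, since it assumes nothing about $K$. On three items, every graph is realizable at every strength. Statement (b) goes beyond pairs: for a cograph, the two determinants can also cancel all higher-order interactions in the limit.

**Arbitrary attraction.** A *conference graph* is a graph with $\Sigma_G\mathbf 1=0$ and $\Sigma_G^2=NI-J$. Paley graphs give examples for every prime power $N\equiv1\pmod 4$. Put

$$\omega_N=\left(\frac{\sqrt N+1}{\sqrt N-1}\right)^2=1+\frac{4}{\sqrt N}+O(N^{-1}).$$

**Theorem 3.** *(i) Every table with $\max\Gamma/\min\Gamma<\omega_N$ is realizable.*

*(ii) A table with $\max\Gamma/\min\Gamma=\omega_N$ fails to be realizable if and only if it takes two values and the pairs with the larger value form a conference graph.*

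*Proof.* See Appendix A.3. ∎

For example, no DRPP on 101 items realizes the Paley graph at strength $1.5$. The same obstruction separates whole distributions of fixed size.

**Corollary 2.** *For every $k\ge2$ and $\gamma>1$ there is $c>0$ with the following property. For a fraction $1-o(1)$ of the graphs on $N$ items, the law $P^*(A)\propto\gamma^{e(A)}$ on $k$-subsets has total variation distance at least $c$ from every $k$-DRPP.*

*Proof.* See Appendix A.4. ∎

**Intermediate structures.** The *max-norm* $\|\Phi\|_{\max}$ is the least value of $\max_i\|u_i\|\cdot\max_j\|v_j\|$ over factorizations $\Phi_{ij}=\langle u_i,v_j\rangle$. For a table $\Gamma$ and $s>0$, let $\Phi_s$ have zero diagonal and off-diagonal entries $(\Gamma_{ij}-s)/(\Gamma_{ij}+s)$.

**Theorem 4.** *There is an absolute constant $C$ such that the following hold.*

*(i) If $\|\Phi_s\|_{\max}<1/2$ for some $s>0$, then $\Gamma$ is realizable.*

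*(ii) If $\Gamma$ is realizable, then $\|\Phi_s\|_{\max}\le C\log N$ for every $s>0$.*

*(iii) Let $\theta^*(G)=(\sqrt{\gamma^*(G)}-1)/(\sqrt{\gamma^*(G)}+1)$, read as $1$ if $\gamma^*(G)=\infty$. Then*

$$\tfrac12\le\theta^*(G)\,\|\Sigma_G\|_{\max}\le C\log N,\tag{6}$$

*and both bounds are attained up to constant factors for infinitely many $N$.*

*Proof.* See Appendix A.5. ∎

The upper bound holds however nearly singular the kernels are. Thus a DRPP has order $N^2$ free parameters, yet its transformed interactions are always inner products of vectors of squared length $O(\log N)$. NDPPs obey no such restriction, since they realize every graph at every strength.

## 5 Examples

| Attraction graph | Critical strength |
|---|---|
| Disjoint clusters, complete multipartite graphs | $\infty$ |
| Path on four items | $17+12\sqrt2$ |
| Two crossing clusterings ($n\times n$ grid, $n\ge3$) | $2(n-1)/(n-2)$ |
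| Graph of degeneracy $d$ | at least $1+1/(1+2\sqrt d)$ |
| Conference graph | $\omega_N$ |
| Uniform random graph, with high probability | $1+N^{-1/2+o(1)}$ |

The first row contains both the cluster and the skew benchmarks of Ishibashi et al. (2026). By Theorem 2, their data-generating laws are limits of DRPPs. Any loss of accuracy on the non-transitive skew data therefore comes from the chosen ranks, ridges or fitting procedure.

In the third row, each item has a brand and a type, and two items attract when they share either one. The nonzero Laplacian eigenvalues are $n$ and $2n$, and equality holds in (3). One clustering is realizable at any strength, but a second, crossing clustering lowers the limit to about $2$.

For the fourth row, write the adjacency matrix as $A_1+A_1^\top$ with at most $d$ ones in each row of $A_1$. Then $\|\Sigma_G\|_{\max}\le2+4\sqrt d$, and (6) applies together with $\gamma^*\ge1+4\theta^*$. The last row follows from Theorem 3, inequality (3), and the standard estimate $\lambda_2,\lambda_N=N/2+O(\sqrt{N\log N})$.

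## 6 Conclusion

We characterized the pairwise interactions of DRPPs as ratios of Euclidean distance matrices. Cancellation suffices at every strength exactly for cographs, is least effective for conference graphs, and is otherwise governed by the max-norm up to a necessary logarithmic factor.

Our constructions may use kernels that are nearly singular and of full rank. We have not determined the critical strength under prescribed ranks and ridge parameters. It also remains open to classify, at a fixed strength, the pairwise log-linear models whose whole law is a limit of DRPPs.

## Appendix A. Proofs of theorems

### A.1 Proof of Lemma 1

We use the following result of Schoenberg (1937): for distinct Euclidean points $x_i$ and $0<\alpha<1$, the matrix $(\|x_i-x_j\|^{2\alpha})$ lies in $\mathcal D$.

We argue by induction on $N$, with nothing to prove for one item. Choose witnesses for the approximating tables, scale them to have largest entry $1$, and pass to a convergent subsequence with limit $D\ne0$. Both $D$ and $\Gamma\circ D$ are squared distance matrices. Since $\Gamma$ is positive, the same items coincide in the two configurations. This partitions $\Omega$ into at least two classes.

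Let $V$ be the space of vectors that sum to zero on every class. By Schoenberg's result, the quadratic forms of $D^{\circ\alpha}$ and $\Gamma^{\circ\alpha}\circ D^{\circ\alpha}$ are negative semidefinite on $\mathbf 1^\perp$, with null space exactly $V$.

By induction, the restriction of $\Gamma^{\circ\alpha}$ to each class has a witness. Let $D'$ be the block-diagonal matrix formed from these witnesses. The forms of $D'$ and $\Gamma^{\circ\alpha}\circ D'$ are negative definite on $V$. Consequently, $D^{\circ\alpha}+tD'$ is a witness for $\Gamma^{\circ\alpha}$ when $t>0$ is small. ∎

### A.2 Proof of Theorem 2

(i) Put $a=1+\sqrt2$ and $r=a^2$, so that $r^2=17+12\sqrt2$. The Laplacian $L$ of the path $1,2,3,4$ has eigenvalues $2-\sqrt2$, $2$, $2+\sqrt2$ on $\mathbf 1^\perp$. There, the Laplacian of the complement is $\bar L=4I-L$. Hence $rL-\bar L$ and $r\bar L-L$ are nonzero elements of $\mathcal L$.

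For $D\in\mathcal D$, let $\sigma(D)$ and $\bar\sigma(D)$ be the sums of $D_{ij}$ over the edges and the non-edges. Pairing $D$ with the two matrices above gives $\bar\sigma(D)<r\sigma(D)$ and $\sigma(D)<r\bar\sigma(D)$.

Let $m$ and $M$ be the minimum and maximum in (5), and let $D$ be a witness. Then

$$m\,\sigma(D)\le\sigma(\Gamma\circ D)<r\,\bar\sigma(\Gamma\circ D)\le rM\,\bar\sigma(D)<r^2M\,\sigma(D).$$

This proves (5) and $\gamma^*(P_4)\le r^2$.

For the reverse inequality, take $x=(a,1,-1,-a)$ and $y=(1,-a,a,-1)$. The ratio $(y_i-y_j)^2/(x_i-x_j)^2$ equals $r$ on the three edges and $1/r$ on the three non-edges. Adding $t(J-I)$ with $t>0$ to both distance matrices puts them in $\mathcal D$. After rescaling and letting $t\to0$, we see that $\Gamma^{P_4,r^2}$ is a limit of realizable tables. Lemma 1 gives $\gamma^*(P_4)\ge r^2$.

(ii) Statement (b) implies (c) by Lemma 1, because the limit law has full support and so the tables converge. Clearly (c) implies (d), and (d) implies (a) by part (i).

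Assume (a). There is a rooted binary tree with leaf set $\Omega$, and a label $\gamma_v\in\{1,\gamma\}$ at each internal node, such that $\Gamma^{G,\gamma}_{ij}$ is the label of the lowest common ancestor of $i$ and $j$. Let $d(v)$ be the depth of $v$, with the root at depth $1$. Define

$$a_i=\sum_v\sqrt{\gamma_v}\,t^{d(v)},\qquad b_i=\sum_v t^{d(v)},$$

where both sums run over the nodes $v$ whose right subtree contains $i$. If $v$ is the lowest common ancestor of $i$ and $j$, then as $t\to0$,

$$|a_i-a_j|\sim\sqrt{\gamma_v}\,t^{d(v)},\qquad|b_i-b_j|\sim t^{d(v)}.$$

Set $(R_K)_{ij}=\operatorname{sech}(a_i-a_j)=2\sqrt{z_iz_j}/(z_i+z_j)$, where $z_i=e^{2a_i}$. Cauchy's determinant formula gives

$$\det R_K[A]=\prod_{\{i,j\}\subseteq A}\tanh^2(a_i-a_j),$$

so $R_K\succ0$ for small $t$. Define $S$ in the same way from the $b_i$, and let $K=QR_KQ$ with $Q=\operatorname{diag}(q_i)$. Then

$$\frac{\det K[A]}{\det S[A]}=\prod_{i\in A}q_i^2\prod_{\{i,j\}\subseteq A}\frac{\tanh^2(a_i-a_j)}{\tanh^2(b_i-b_j)}\longrightarrow\gamma^{e(A)}\prod_{i\in A}q_i^2,$$

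which proves (b). ∎

### A.3 Proof of Theorem 3

Suppose that $\Gamma$ is not realizable, and let $\omega=\max\Gamma/\min\Gamma$. Rescale so that $\max\Gamma\cdot\min\Gamma=1$, and put $\theta=(\sqrt\omega-1)/(\sqrt\omega+1)$.

Take $X,Y$ from Theorem 1(iii), and set $M=X+Y$ and $F=Y-X$. For $i\ne j$,

$$M_{ij}=\frac{1-\Gamma_{ij}}{1+\Gamma_{ij}}F_{ij},\qquad\text{so}\qquad|M_{ij}|\le\theta|F_{ij}|.\tag{7}$$

Delete the indices with $M_{ii}=0$, whose rows vanish in both $X$ and $Y$, and let $n\le N$ indices remain. Multiply all four matrices on both sides by $\operatorname{diag}(M_{ii}^{-1/2})$, keeping their names. Relation (7) still holds.

Now $M\succeq0$ has unit diagonal and rank at most $n-1$. In the Frobenius norm,

$$\|M\|^2\ge\frac{n^2}{n-1},\qquad\|M\|^2-\|F\|^2=4\langle X,Y\rangle\ge0.$$

By (7), $\|M\|^2-n\le\theta^2\|F\|^2\le\theta^2\|M\|^2$. Therefore

$$\theta^2\ge1-\frac n{\|M\|^2}\ge\frac1n\ge\frac1N.$$

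This says that $\omega\ge\omega_N$, which proves (i).

If $\omega=\omega_N$, all these inequalities are equalities. Then $n=N$ and $M=\frac N{N-1}(I-vv^\top)$. Here $v$ is the positive unit vector proportional to the square roots of the original diagonal of $M$, and it satisfies $Xv=Yv=0$. The unit diagonal forces $v=\mathbf 1/\sqrt N$. Thus $M_{ij}=-1/(N-1)$ for $i\ne j$, and $F\mathbf 1=0$.

Equality also forces $F_{ii}=0$ and equality in (7) for every pair. Hence $\Gamma$ takes only its two extreme values, and $F=\frac{\sqrt N}{N-1}\Sigma_G$, where $G$ is the graph of the larger value. Finally, $\langle X,Y\rangle=0$ implies $XY=YX=0$, so $F^2=M^2$. This reads $\Sigma_G^2=NI-J$, and $G$ is a conference graph.

Conversely, a conference graph has $L_G=(NI-J-\Sigma_G)/2$, with nonzero eigenvalues $(N\pm\sqrt N)/2$. Inequality (3) gives $\gamma^*(G)\le\omega_N$. ∎

### A.4 Proof of Corollary 2

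Fix a Paley graph $H$ on $m$ vertices with $\omega_m<\gamma$. By Theorem 3 and Lemma 1, there is $\eta>0$ such that every realizable table differs from $\Gamma^{H,\gamma}$ by more than $3\eta$ in the logarithm of some entry. By scale invariance, the same holds for every multiple of $\Gamma^{H,\gamma}$.

Choose a uniformly random tuple of distinct items $(b_1,\dots,b_{k-2},o,v_1,\dots,v_m)$, and put $B=\{b_1,\dots,b_{k-2}\}$. Call the tuple *good* if $v_1,\dots,v_m$ induce a labelled copy of $H$ and $o$ is adjacent to none of them. By the usual second-moment count of induced subgraphs, for almost every $G$ the tuple is good with probability at least some $c_1(m)>0$.

For $P^*$, the expression (4) is proportional to $\Gamma_{ij}/(\Gamma_{oi}\Gamma_{oj})$ with $\Gamma=\Gamma^{G,\gamma}$. On a good tuple, it is therefore a multiple of $\Gamma^{H,\gamma}$.

Let $P$ be any $k$-DRPP, and call a $k$-set $A$ *bad* if $|\log(P(A)/P^*(A))|>\eta$. By Lemma 2, every good tuple has a bad set among the $\binom{m+1}2$ sets $B\cup\{i,j\}$ with distinct $i,j\in\{o,v_1,\dots,v_m\}$. Each of these sets is uniformly distributed when the tuple is. Hence at least a fraction $c_1/\binom{m+1}2$ of all $k$-sets are bad.

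Each bad set satisfies

$$|P(A)-P^*(A)|\ge(1-e^{-\eta})P^*(A)\ge(1-e^{-\eta})\,\gamma^{-\binom k2}\binom Nk^{-1}.$$

Summing over the bad sets proves the claim. ∎

### A.5 Proof of Theorem 4

(i) Write $\Phi=\Phi_s$, and choose a factorization $\Phi_{ij}=\langle u_i,v_j\rangle$ with $\|u_i\|^2,\|v_j\|^2\le c<1/2$. Let

$$T_{ij}=\tfrac12\big(\langle u_i,u_j\rangle+\langle v_i,v_j\rangle\big).$$

Then $|T_{ij}|\le c$. Since $\Phi$ is symmetric, $T\pm\Phi$ is half the Gram matrix of the vectors $u_i\pm v_i$. Define

$$W=\sum_{l\ge1}T^{\circ l},\qquad W^\pm=(T\mp\Phi)+(T\pm\Phi)\circ W.$$

These matrices are positive semidefinite by the Schur product theorem. From $W=T+T\circ W$ we obtain

$$1-W^\pm_{ij}=(1\pm\Phi_{ij})(1-W_{ij}),\qquad W^\pm_{ii}=W_{ii}\le\frac c{1-c}<1.$$

Raise the diagonal entries of $W^\pm$ to $1$ and apply (2). This gives $D^\pm\in\mathcal D$ with

$$\frac{D^+_{ij}}{D^-_{ij}}=\frac{1+\Phi_{ij}}{1-\Phi_{ij}}=\frac{\Gamma_{ij}}s.$$

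Theorem 1 completes the argument.

(ii) We use two published results. Here $\|\cdot\|_p$ denotes the Schatten norm.

- There is an absolute constant $C_0$ such that, for $p\ge2$, every finite martingale difference sequence $(d_n)$ of complex matrices and all signs $\varepsilon_n$ satisfy (Randrianantoanina, 2002, Section 4)
$$\Big(\mathbb E\Big\|\sum_n\varepsilon_nd_n\Big\|_p^p\Big)^{1/p}\le C_0\,p\,\Big(\mathbb E\Big\|\sum_nd_n\Big\|_p^p\Big)^{1/p}.$$
- $\|\Phi\|_{\max}$ equals the norm of the map $T\mapsto\Phi\circ T$ with respect to the operator norm (Pisier, 2001, Theorem 5.1).

Let $D$ be a witness, and put $D^+=\Gamma\circ D$ and $D^-=sD$. Off the diagonal, $\Phi_s=(D^+-D^-)/(D^++D^-)$. Choose points $x_j^\pm$ with squared distance matrices $D^\pm$.

Fix $h>0$ and an integer $m\ge1$. For $1\le n\le2m$, let $\varepsilon_n=(-1)^n$, and let the $g_n$ be independent standard Gaussian vectors. Define the diagonal unitary matrices

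$$V_n=\operatorname{diag}\big(\exp(\mathrm i\sqrt h\,\langle g_n,x_j^{\varepsilon_n}\rangle)\big)_{j\in\Omega},\qquad U=V_1\cdots V_{2m}.$$

For an arbitrary matrix $T$, consider the martingale $M_n=\mathbb E[UTU^*\mid g_1,\dots,g_n]$. Since $\mathbb E\big[(V_l)_{ii}\overline{(V_l)_{jj}}\big]=\exp(-hD^{\varepsilon_l}_{ij}/2)$, independence gives

$$\mathbb E[U^*M_nU]_{ij}=T_{ij}\prod_{l>n}\exp(-hD_{ij}^{\varepsilon_l}).$$

Put $\alpha=\exp(-hD^+_{ij})$ and $\beta=\exp(-hD^-_{ij})$. Summing the differences in consecutive pairs, starting from $n=2m$, yields

$$\mathbb E\Big[U^*\sum_{n=1}^{2m}\varepsilon_n(M_n-M_{n-1})\,U\Big]=\Psi\circ T,\qquad\Psi_{ij}=(1-2\alpha+\alpha\beta)\sum_{l=0}^{m-1}(\alpha\beta)^l.$$

Jensen's inequality, unitary invariance and the martingale inequality now give

$$\|\Psi\circ T\|_p\le C_0\,p\,\big(\mathbb E\|M_{2m}-M_0\|_p^p\big)^{1/p}\le2C_0\,p\,\|T\|_p.$$

The diagonal of $\Psi$ is zero. Off the diagonal, letting $m\to\infty$ gives $(1-2\alpha+\alpha\beta)/(1-\alpha\beta)$, which tends to $(\Phi_s)_{ij}$ as $h\to0$. The same bound therefore holds for $\Phi_s$.

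Taking $p=2+\log N$, for which $\|T\|_p\le e\|T\|_{\rm op}$, we conclude that $\|\Phi_s\|_{\max}\le2eC_0(2+\log N)$.

(iii) For $\Gamma^{G,\gamma}$ and $s=\sqrt\gamma$, we have $\Phi_s=\frac{\sqrt\gamma-1}{\sqrt\gamma+1}\Sigma_G$. Parts (i) and (ii) give (6).

A conference graph has $\theta^*=1/\sqrt N$ by Theorem 3. Also $\|\Sigma_G\|_{\max}\le\sqrt{N-1}$, which is the length of a row. So the lower bound in (6) is attained within a factor of $2$.

For the upper bound, add vertices in the order $u_1,v_1,\dots,u_n,v_n$. Join each $v_j$ to all earlier vertices and each $u_i$ to none of the earlier vertices. The result is a cograph, so $\theta^*=1$. Its Seidel matrix contains the submatrix $2\Delta-J$, where $\Delta_{ij}=1$ for $i\le j$ and $\Delta_{ij}=0$ otherwise. Triangular truncation has norm at least $c\log n$ on $n\times n$ matrices, for an absolute constant $c>0$ (Kwapień and Pełczyński, 1970). Hence $\|\Sigma_G\|_{\max}\ge2c\log n-1$ with $N=2n$. ∎
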